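# Relative Quadrature Errors and the Generalization Gap: the Worst-Case Number of Nodes is a Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

To show that a function learned from noisy samples is accurate on the whole domain, one compares the integral of its squared error with a discrete sum. This comparison is needed only up to a relative error. We determine, up to absolute constants, how many nodes such a comparison requires for an arbitrary family of nonnegative functions.

Let $N(\varepsilon)$ be the least number such that every finitely supported measure can be replaced by nonnegative weights on $N(\varepsilon)$ of its atoms, with relative error at most $\varepsilon$ on the whole family. Let $v(\tau)$ be the multiplicative shattering dimension of the convex cone generated by the family. We prove that $\frac12v(8\varepsilon)\le N(\varepsilon)\le Kv(\varepsilon/K)$ for $\varepsilon\le1/10$, where $K$ is absolute. There is no logarithmic factor, and no linear structure or regularity is assumed. In particular, small errors need not accumulate when a point set is halved repeatedly. For classes that are totally bounded in the uniform norm we deduce bounds on the generalization gap for every probability measure. The proofs are not constructive.

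*Key words:* Learning theory, Sampling discretization, Sparsification, Shattering dimension.
*2020 MSC:* 41A55, 65D32, 68Q32, 46B07

## 1 Introduction

In the setting of Hofinger and Pillichshammer [1], a function $f$ is observed at points $\omega=(x_1,\dots,x_N)$, with arbitrary perturbations of mean square at most $\delta^2$. A learning method returns $f^\delta_\omega$. Two things are known about the error $h=f-f^\delta_\omega$: it lies in a fixed class $F$ (a Sobolev ball in [1]), and
$$\|h\|^2_{\ell_2(\omega)}:=\frac1N\sum_{i=1}^Nh(x_i)^2\le C_1\delta^2 .$$
The accuracy with respect to a probability measure $\rho$ then depends on the *generalization gap*, the difference between $\|h\|^2_{L_2(\rho)}$ and its discrete counterpart. In [1] the gap is bounded by a Koksma-Hlawka inequality. This gives an expected squared error $O(\delta^2)$ from $\delta^{-4}$ random points, or from $\delta^{-2}$ points under stronger assumptions.

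The gap need not be small in absolute terms. It is enough that it is a small fraction of the integral of $h^2+\delta^2$. We are thus led to the following problem for a family $\mathcal G$ of functions $g:\Omega\to[0,\infty)$:
$$\begin{gathered}\text{Given a measure }\rho,\text{ find few nodes }x_i\text{ and weights }w_i\ge0\text{ such that}\\ \Big|\sum_iw_ig(x_i)-\int g\,\mathrm d\rho\Big|\le\varepsilon\int g\,\mathrm d\rho\quad\text{for all }g\in\mathcal G.\end{gathered}\tag{1}$$
Let $N(\mathcal G,\varepsilon)$ be the least $N$ such that, for every finitely supported $\rho$, problem (1) has a solution with at most $N$ nodes, all of them atoms of $\rho$. General measures are treated in Corollary 13.

Inequality (1) is preserved under sums and nonnegative multiples. We therefore replace $\mathcal G$ by the convex cone it generates, and *cone* will always mean a convex cone of nonnegative functions.

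A finite set $Y\subset\Omega$ is *$\tau$-shattered* by $\mathcal G$ if there are levels $t(y)>0$ such that for every $T\subset Y$ some $g\in\mathcal G$ satisfies
$$g>(1+\tau)\,t\ \text{ on }T,\qquad g<t\ \text{ on }Y\setminus T.\tag{2}$$
Let $v(\mathcal G,\tau)$ be the supremum of the cardinalities of such sets. Our only hypothesis is the following.

**Assumption 1 (with parameters $n\ge1$ and $\tau>0$)** *The cone $\mathcal G$ satisfies $v(\mathcal G,\tau)\le n$.*

**Remark 2** The number $v(\mathcal G,\tau)$ is essentially the fat-shattering dimension [2] of $\{\log g:g\in\mathcal G\}$. It is nonincreasing in $\tau$. It does not increase if we restrict the functions to a subset, multiply them by a fixed positive function, or take the closure of a cone on a finite set. It must be computed for the whole cone, not only for its generators.

Our main result, Theorem 11, states that for every cone and $0<\varepsilon\le1/10$,
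$$\tfrac12\,v(\mathcal G,8\varepsilon)\le N(\mathcal G,\varepsilon)\le K\,v(\mathcal G,\varepsilon/K)$$
with an absolute constant $K$. Corollary 12 is a consequence in which no dimension appears. If every measure with at most $2m$ atoms can be reduced to $m$ of them with a small relative error $\varepsilon$, then every finitely supported measure can be reduced to $m$ atoms with relative error $O(\varepsilon)$.

Problem (1) is known as sampling discretization or sparsification; see the survey [3]. Earlier bounds without logarithms use the structure of particular families. For the squares of the functions in an $n$-dimensional space, $O(n/\varepsilon^2)$ nodes suffice by the theorem of Batson, Spielman and Srivastava [4], whose method is extended to reproducing kernel Hilbert spaces in [5]. For $p$-th powers the classical bounds [6,7] contain logarithms. Bounds linear in $n$ were obtained only recently, see [8] for $p=1$ and [9] for $0<p\le2$.

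For general families, importance sampling [10] gives upper bounds in terms of a total sensitivity and a combinatorial dimension, but no characterization. The closest earlier result we know is due to Brakensiek and Guruswami [11]. It determines the number of nodes for $\{0,1\}$-valued families, up to a factor $\varepsilon^{-2}$ times a power of the logarithm of the number of atoms. Repeated halving, as in [9,12], gives a sum of errors over all intermediate sizes, and so requires these errors to be summable. Theorem 11 applies to all real-valued families, loses only constants, and uses the dimension at a single scale.

Several ideas in the proof have classical sources. These are the exhaustion argument of Maurey-Nikishin factorization [13], the double sample [14], random selection as in [15], and the Gaussian measure of a set of good reweightings as in [12].

The paper is organized as follows. Section 2 solves (1) with $\varepsilon=1/10$. In Section 3 a bootstrapping argument yields every $\varepsilon$, and we return to the generalization gap. Section 4 gives two ways to verify Assumption 1, and Section 5 lists open questions.

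## 2 A Quadrature Rule with Constant Relative Error

In this section $\Omega$ is finite, $\rho$ is the counting measure, and $\mathcal G$ is closed. By Remark 2 this is no restriction: we pass to the support of $\rho$, multiply the functions by the masses of the atoms, and take the closure.

Functions are now vectors, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are not normalized. We put $\beta=1/100$ and
$$\mathcal P=\{(g,g')\in\mathcal G\times\mathcal G:\ \|g\|_1+\|g'\|_1\le1\},$$
which is compact and convex. The minimax theorem [16] will be used for functions that are affine in each of two finite-dimensional variables. The variables range over convex sets, one of which is compact.

We shall replace $\rho$ in stages. A function $u$ describes the part not yet replaced, and a probability vector $\pi$ measures the progress of the current stage. Let $u:\Omega\to[0,1]$ be nonzero, let $\pi$ have the same support as $u$, let $m\ge1$ be an integer, and let $0<\eta\le1$. We call $(u,\pi,m)$ *$\eta$-hard* if for every $X\subset\Omega$ with $|X|<m$ there is $(g,g')\in\mathcal P$ with
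$$g\le g'\ \text{ on }X,\qquad \pi\big(\{x:\ u(x)(g(x)-e^\beta g'(x))>\eta\,\pi(x)\}\big)>\tfrac12.\tag{3}$$
If a triple is not hard, half of $u$ can be replaced by fewer than $m$ nodes.

**Proposition 3** *If $(u,\pi,m)$ is not $\eta$-hard, there are $\theta:\Omega\to[0,1]$ with $\langle\pi,\theta\rangle\ge1/2$ and $w\ge0$ with fewer than $m$ nonzero entries such that, for all $g\in\mathcal G$,*
$$\langle\theta u,g\rangle-2\eta\|g\|_1\le\langle w,g\rangle\le e^\beta\langle\theta u,g\rangle+2\eta\|g\|_1.\tag{4}$$

PROOF. Choose $X$ with $|X|<m$ for which no pair in $\mathcal P$ satisfies (3). Let $\theta$ range over the functions in the statement and $w$ over the nonnegative vectors supported in $X$. Consider
$$\Phi=\langle\theta u,g-e^\beta g'\rangle-\langle w,g-g'\rangle .$$
Fix $(g,g')\in\mathcal P$. If $g(x)>g'(x)$ for some $x\in X$, a large weight at $x$ makes $\Phi$ negative. Otherwise the set in (3) has $\pi$-measure at most $1/2$. Taking for $\theta$ the indicator of its complement and $w=0$, we get $\Phi\le\eta$.

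By the minimax theorem, a single pair $(\theta,w)$ satisfies $\Phi\le2\eta$ on all of $\mathcal P$. The pairs $(g,0)$ and $(0,g)$ give (4). □

The next proposition is the central step. It distributes the dimension $n$ over $\Omega$ in such a way that a part of small mass needs few nodes.

We use a theorem of Mendelson and Vershynin [17, Theorem 1]. For a class $A$ of functions let $\mathrm{vc}(A,r)$ be its additive shattering dimension. It is defined as in (2), with real levels and the conditions "$\ge t+r$" and "$\le t$". There are absolute constants $c_*\le1$ and $C_*$ with the following property. If $A$ is bounded by $R$ and $0<r<R$, then for every probability measure $\mu$ the class $A$ can be covered by
$$(2R/r)^{C_*\mathrm{vc}(A,c_*r)}\tag{5}$$
balls of radius $r$ in $L_2(\mu)$. We fix $\tau_0=c_*\beta/64$.

**Proposition 4** *Let Assumption 1 hold with $n$ and $\tau_0$, and let $0<\eta\le1$. There is a probability vector $\ell$ on $\Omega$ such that every $\eta$-hard triple satisfies*
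$$m\le C_0\,\eta^{-2}n\,\langle\ell,u\rangle ,$$
*where $C_0$ is an absolute constant.*

PROOF. We show that for finitely many hard triples $(u_j,\pi_j,m_j)$ and numbers $\lambda_j\ge0$,
$$\sum_j\lambda_ju_j\le1\ \text{ on }\Omega\quad\Longrightarrow\quad\sum_j\lambda_jm_j\le C_0\eta^{-2}n.\tag{6}$$
This suffices. Indeed, let $q=\sum_jc_ju_j/m_j$ be a convex combination. Then (6) with $\lambda_j=c_j/(m_j\max q)$ gives $\max q\ge\eta^2/(C_0n)$. The minimax theorem provides one probability vector $\ell$ with $\langle\ell,q\rangle\ge\eta^2/(C_0n)$ for all such $q$.

*A random pair of functions.* By repeating triples we may assume $\lambda_j\le1$. Put $p=\beta\eta/16$. Choose independently:

- points $x_{ji}$ with law $\pi_j$, for $1\le i\le m_j$;
- uniform signs $s_{ji}$;
- selectors $\xi_j\in\{0,1\}$ with $\mathbb E\xi_j=p\lambda_j$.

Let $M=\sum_j\xi_jm_j$ and $\bar M=\mathbb EM=p\sum_j\lambda_jm_j$.

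If all signs in the $j$-th group are negative, put $g_j=g_j'=0$. Otherwise $X_j=\{x_{ji}:s_{ji}=-1\}$ has fewer than $m_j$ elements. In that case let $(g_j,g_j')\in\mathcal P$ satisfy (3) for the $j$-th triple and $X_j$, where the choice depends on $j$ and $X_j$ only. The functions
$$g=\sum_j\xi_jm_jg_j,\qquad g'=\sum_j\xi_jm_jg_j'$$
belong to $\mathcal G$. With $\alpha_{ji}=u_j(x_{ji})/(m_j\pi_j(x_{ji}))>0$ put
$$y_{ji}=\alpha_{ji}\,g(x_{ji}),\qquad z_{ji}=\alpha_{ji}m_j\,g_j(x_{ji}),$$
and define $y'_{ji},z'_{ji}$ in the same way from $g',g_j'$. For $y,y'\ge0$ let
$$\psi(y)=\log\min\{y+\eta,10\},\qquad\chi(y,y')=\min\Big\{1,\frac{(\psi(y)-\psi(y'))^+}{\beta}\Big\}.$$
We estimate the expectation of
$$\Sigma=\sum_j\xi_j\sum_is_{ji}\,\chi(y_{ji},y'_{ji})$$
from both sides.

*Lower bound.* If $s_{ji}=-1$, then $z_{ji}\le z'_{ji}$ and $\chi(z_{ji},z'_{ji})=0$.

Now condition on signs with $s_{ji}=1$ and on $X_j$. The point $x_{ji}$ still has law $\pi_j$. By (3) we have $z_{ji}>e^\beta z'_{ji}+\eta$ with probability above $1/2$. The mean of $z'_{ji}$ is $\langle u_j,g_j'\rangle\le1$, so $z'_{ji}\le4$ with probability at least $3/4$. If both events occur, then $\min\{z_{ji}+\eta,10\}\ge e^\beta(z'_{ji}+\eta)$, and hence $\chi(z_{ji},z'_{ji})=1$. Therefore
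$$\mathbb E\big[s_{ji}\,\chi(z_{ji},z'_{ji})\big]\ge\tfrac18,$$
and the variable in brackets is independent of $\xi_j$.

If $\xi_j=1$, the differences $y_{ji}-z_{ji}$ and $y'_{ji}-z'_{ji}$ are nonnegative and come from the other groups. Those groups are independent of $x_{ji}$ and $\xi_j$. Hence the hypothesis of (6) gives
$$\mathbb E\sum_j\xi_j\sum_i(y_{ji}-z_{ji}+y'_{ji}-z'_{ji})=\sum_jp\lambda_j\sum_{l\ne j}p\lambda_lm_l\,\mathbb E\langle u_j,g_l+g_l'\rangle\le p\bar M .$$
The function $\chi$ has Lipschitz constant at most $1/(\beta\eta)$ in each variable. We conclude that
$$\mathbb E\Sigma\ge\frac{\bar M}8-\frac{p\bar M}{\beta\eta}=\frac{\bar M}{16}.\tag{7}$$

*Upper bound.* Condition on the points and selectors. The signs remain independent and uniform. On the $M$ indices $(j,i)$ with $\xi_j=1$ consider the class
$$A=\big\{\big(\psi(\alpha_{ji}G(x_{ji}))\big)_{j,i}:\ G\in\mathcal G\big\},$$
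which is bounded by $R=\log(10/\eta)$.

We claim that $\mathrm{vc}(A,\tau_0)\le n$. Take an additively shattered set of indices. Its points are distinct, because two coordinates at the same point are nondecreasing functions of the same number. Consider one index, with point $x$, factor $\alpha$ and level $t$. Then $\log\eta\le t<\log10$, so $b=e^t-\eta\ge0$. A value at most $t$ means $\alpha G(x)\le b$. A value at least $t+\tau_0$ implies
$$\alpha G(x)\ge e^{\tau_0}b+(e^{\tau_0}-1)\eta>(1+\tau_0)b .$$
So the points are $\tau_0$-shattered by $\mathcal G$, with levels slightly above $b/\alpha$. This proves the claim.

By (5), $A$ has a cover of radius $\beta/64$ in the normalized Euclidean norm with at most $e^\Lambda$ elements, where $\Lambda=C_*n\log(128R/\beta)$. Replacing the vectors $(\psi(y_{ji}))$ and $(\psi(y'_{ji}))$ by elements of this cover changes $\Sigma$ by at most $M/32$. The expected maximum of $e^{2\Lambda}$ sums of $M$ random signs with coefficients in $[0,1]$ is at most $2\sqrt{M\Lambda}$. With (7) and Jensen's inequality,
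$$\frac{\bar M}{16}\le\frac{\bar M}{32}+2\sqrt{\bar M\Lambda}.$$
Thus $\sum_j\lambda_jm_j=\bar M/p\le64^2\Lambda/p\le C_0\eta^{-2}n$, which is (6). □

**Theorem 5** *If Assumption 1 holds with $n$ and $\tau_0$, then $N(\mathcal G,1/10)\le K_0n$, where $K_0$ is an absolute constant.*

PROOF. For $k\ge1$ let $\eta_k=\beta k^{-2}$, and let $\ell_k$ be the vector of Proposition 4 for $\eta_k$. Let $\ell_0$ be the uniform probability vector and put $\ell=\ell_0+\sum_kk^{-2}\ell_k$. This vector is strictly positive, and its total mass is at most $3$.

Start with $u_1=1$. Given $u_k\ne0$, put
$$\pi_k=\frac{u_k\ell}{\langle\ell,u_k\rangle},\qquad m_k=\big\lfloor C_0\eta_k^{-2}n\langle\ell_k,u_k\rangle\big\rfloor+1 .$$
The triple $(u_k,\pi_k,m_k)$ is not $\eta_k$-hard. Let $\theta_k,w_k$ be given by Proposition 3, and put $u_{k+1}=(1-\theta_k)u_k$. We stop if $u_{k+1}=0$.

Each stage reduces $\langle\ell,u_k\rangle$ by at least one half, so $\langle\ell,u_k\rangle\le6\cdot2^{-k}$. Consequently $\sum_k\theta_ku_k=1$. The vectors $w_k$ have together at most
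$$\sum_k(m_k-1)\le6\,C_0\beta^{-2}n\sum_kk^62^{-k}=:K_0n$$
nonzero entries. Let $w=\sum_kw_k$. Summing (4) and using $2\sum_k\eta_k\le4\beta$, we obtain
$$(1-4\beta)\|g\|_1\le\langle w,g\rangle\le(e^\beta+4\beta)\|g\|_1\qquad(g\in\mathcal G).\qquad\square$$

## 3 Bounding the Generalization Gap

Running the proof of Theorem 5 with a small $\beta$ would multiply the number of nodes by a factor depending on the accuracy. Instead we apply the theorem to a larger cone, in which differences of relative size $\varepsilon$ become differences of constant relative size. The task is to control the dimension of that cone.

Let $\gamma$ be the standard Gaussian measure, and let $B_1$ and $B_\infty$ be the unit balls of $\ell_1$ and $\ell_\infty$. For $Z\subset\mathbb R^M$ let $Z_I$ be its projection onto the coordinates in $I$, and put $W(Z)=\int\sup_{z\in Z}\langle a,z\rangle\,\mathrm d\gamma(a)$. On a shattered set we always divide the functions by the levels, so that all levels equal $1$.

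**Lemma 6** *Let a cone $\mathcal C\subset[0,\infty)^M$ $\tau$-shatter all $M$ coordinates with levels $1$, where $0<\tau\le1$. For $\kappa>0$ put*
$$A_\kappa=\{a:\ \langle a,g\rangle\le\kappa\|g\|_1\text{ for all }g\in\mathcal C\}.$$

*(i) If $a$ and $-a$ lie in $A_\kappa$, then $\tau\|a\|_1\le2(1+\tau)\kappa M$.*

*(ii) If $\kappa=\tau^2/100$, then $\gamma(A_\kappa)<e^{-\kappa M}$.*

PROOF. Let $a\in A_\kappa$ and $b_i=a_i-\kappa$. Take $g$ from (2) for $T=\{i:b_i>0\}$. Then $0\ge\langle b,g\rangle\ge\sum_i(b_i+\tau b_i^+)$, and so
$$\varphi(a):=\sum_i(a_i+\tau a_i^+)\le(1+\tau)\kappa M .$$
Adding this for $a$ and $-a$ gives (i).

The function $\varphi$ has Gaussian mean $\tau M/\sqrt{2\pi}$ and Lipschitz constant at most $2\sqrt M$. In case (ii) it lies at least $\tau M/3$ below its mean on $A_\kappa$. Gaussian concentration gives $\gamma(A_\kappa)\le e^{-\tau^2M/72}$. □

For a converse we need the following known facts, in which $c>0$ is absolute.

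- *Elton's theorem*, in the dual form of [17, Theorem 17]. If $Z\subset B_\infty^M$ is compact, convex and symmetric and $W(Z)\ge\sigma M$, then $Z_I\supset c\sigma B_\infty^I$ for some $I$ with $|I|\ge c\sigma^2M$.
- *The inequalities of Rogers-Shephard and Urysohn* (see [18]). A convex body $P\subset\mathbb R^M$ satisfies $\mathrm{vol}(P-P)\le4^M\mathrm{vol}(P)$ and $W(P)\ge cM\,\mathrm{vol}(P)^{1/M}$.
- *Anderson's inequality* [19]. For symmetric convex sets $S,S'$, the functions $\gamma(x+S)$ and (for bounded sets) $\mathrm{vol}(S'\cap(x+S))$ are maximal at $x=0$.
- *The Gaussian correlation inequality* [20]. Closed symmetric convex sets satisfy $\gamma(S\cap S')\ge\gamma(S)\gamma(S')$.

**Lemma 7** *Let $P\subset\mathbb R^m$ be compact and convex, with $P-P\supset rB_\infty$ for some $r>0$. Then $P_J$ contains a translate of $c'rB_\infty^J$ for some $J$ with $|J|\ge c'm$. Here $c'>0$ is absolute.*

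PROOF. The function $z\mapsto\mathrm{vol}(P\cap(2z-P))$ vanishes outside $P$ and has integral $2^{-m}\mathrm{vol}(P)^2$. So for some $z$ the symmetric set $Q=(P-z)\cap(z-P)$ has volume at least $2^{-m}\mathrm{vol}(P)$.

We have $Q+rB_\infty\subset\frac32(P-P)$, and this set has volume at most $6^m\mathrm{vol}(P)$. Integrating $\mathrm{vol}(Q\cap(x+rB_\infty))$ over $x$ and using Anderson's inequality, we find
$$\mathrm{vol}(Q\cap rB_\infty)\ge\frac{\mathrm{vol}(Q)\,(2r)^m}{\mathrm{vol}(Q+rB_\infty)}\ge(r/6)^m .$$
By Urysohn's inequality, $Z=r^{-1}Q\cap B_\infty$ satisfies $W(Z)\ge cm/6$. Now apply Elton's theorem, and note that $z+rZ\subset P$. □

**Proposition 8** *For $0<\kappa<1$ there is $L=L(\kappa)\ge1$ with the following property. Let $\mathcal C\subset[0,\infty)^M$ be a cone and $0<\varepsilon\le1$. If $M\ge L$ and $v(\mathcal C,\varepsilon/L)\le M/L$, then the closed symmetric convex set*
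$$S(\mathcal C,\varepsilon)=\big\{a:\ \langle a,g-g'\rangle\le\kappa\big(\|g-g'\|_1+\varepsilon\|g+g'\|_1\big)\text{ for all }g,g'\in\mathcal C\big\}$$
*has Gaussian measure at least $e^{-\kappa M}$.*

PROOF. We may assume that $\mathcal C$ is closed. Choose $\lambda>0$ with $\sum_{k\in\mathbb Z}e^{-\lambda|k|}\le e^{\kappa/4}$, and put $\sigma=\kappa^2/(16\lambda)$. Define
$$P=\{g\in\mathcal C:\|g\|_1\le M\},\qquad H=P-P,\qquad Z=B_\infty\cap\frac4{\kappa\varepsilon}H .$$

We first show that $W(Z)\le\sigma M$ if $L$ is large. Suppose not, and apply Elton's theorem to $Z$ and then Lemma 7 to $P_I$. We obtain a number $b>0$ depending only on $\kappa$, a set $J$ with $|J|\ge bM$, and a vector $z$ such that
$$P_J\supset z+b\varepsilon B_\infty^J .$$
The entries of $z$ are positive and have sum at most $M$. Hence at least $|J|/2$ of them are at most $2/b$. If $L>2/b^2$, these coordinates are $(\varepsilon/L)$-shattered by $\mathcal C$ with levels $z_i$. If also $L>2/b$, this contradicts the hypothesis.

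Now put $D=\{a:\langle a,h\rangle\le\kappa\varepsilon M\text{ for all }h\in H\}$. Since $g-g'\in M^{-1}\|g+g'\|_1H$ for $g,g'\in\mathcal C$, we have
$$D+\kappa B_\infty\subset S(\mathcal C,\varepsilon).$$
By Markov's inequality, the vectors $a$ with $\|a\|_1\le4M$ and $\sup_{z\in Z}\langle a,z\rangle\le4\sigma M$ have measure at least $1/2$. Each of them lies in $D+4\sigma MB_1$. Otherwise separation gives a vector $z$ with $\|z\|_\infty=1$ and
$$\langle a,z\rangle>\sup_{d\in D}\langle d,z\rangle+4\sigma M .$$
The supremum then lies between $0$ and $4M$. By the bipolar theorem $z\in Z$, which contradicts $\langle a,z\rangle>4\sigma M$.

Rounding towards zero shows that $4\sigma MB_1\subset\Gamma+\kappa B_\infty$, where $\Gamma=\kappa\mathbb Z^M\cap4\sigma MB_1$. Moreover
$$|\Gamma|\le e^{4\lambda\sigma M/\kappa}\Big(\sum_{k\in\mathbb Z}e^{-\lambda|k|}\Big)^M\le e^{\kappa M/2}.$$
So at most $e^{\kappa M/2}$ translates of $S(\mathcal C,\varepsilon)$ cover a set of measure $1/2$. Anderson's inequality completes the proof, provided that $L\ge2/\kappa$. □

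The next lemma is a special case of Slepian's inequality [21]. We include its short proof. Absolute values of vectors are taken coordinatewise.

**Lemma 9** *For every family of pairs $(h,t)\in\mathbb R^M\times\mathbb R$,*
$$\gamma\{a:\langle a,|h|\rangle\le t\text{ for all pairs}\}\ge\gamma\{a:\langle a,h\rangle\le t\text{ for all pairs}\}.$$

PROOF. Replace $h_i$ by $|h_i|$ for one $i$ at a time, and fix the other coordinates of $a$. Conditions with $h_i=0$ are unaffected. Those with $h_i>0$ amount to $a_i\le r$, and those with $h_i<0$ to $-a_i\le r'$, for some extended reals $r,r'$. After the replacement they amount to $a_i\le\min\{r,r'\}$. By symmetry this event has probability $\min\{\mathbb P[a_i\le r],\mathbb P[-a_i\le r']\}$, which is at least the previous probability. □

For a cone $\mathcal G$ and $0<\varepsilon\le1$ we write
$$G(g,g')=|g-g'|+\varepsilon(g+g'),\qquad g,g'\in\mathcal G .$$
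Let $\mathcal G_1$ be the cone generated by the functions $G(g,g')$. Let $\mathcal G_2$ be the cone generated by the functions $G(g,g')+\frac12(g-g')$. Taking $g'=0$, and exchanging $g$ with $g'$, we see that $\mathcal G\subset\mathcal G_1\subset\mathcal G_2$. These constructions commute with division by a positive function.

**Proposition 10** *There is an absolute constant $K_1\ge1$ such that Assumption 1 for $\mathcal G$, with $n$ and $\varepsilon/K_1$, implies $v(\mathcal G_2,\tau_0)\le K_1n$.*

PROOF. Define in this order
$$\kappa_2=\frac{\tau_0^2}{500},\quad L_2=L(\kappa_2),\quad\tau_1=\frac1{L_2},\quad\kappa_1=\frac{\tau_1^2}{300},\quad L_1=L(\kappa_1),\quad K_1=L_1L_2 .$$

Suppose first that $\mathcal G_1$ $\tau_1$-shatters $M\ge L_1n$ points. Restrict to these points and divide by the levels. Apply Proposition 8 to $\mathcal G$ with $\kappa_1$, and then Lemma 9. We find that the vectors $a$ with
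$$\langle a,|g-g'|\rangle\le\kappa_1\|G(g,g')\|_1\qquad(g,g'\in\mathcal G)$$
have measure at least $e^{-\kappa_1M}$. For these vectors the choice $g'=0$ gives $\langle a,g\rangle\le2\kappa_1\|g\|_1$. Hence $\langle a,G\rangle\le3\kappa_1\|G\|_1$ for all $G\in\mathcal G_1$. This contradicts Lemma 6(ii), so $v(\mathcal G_1,1/L_2)\le L_1n$.

Suppose now that $\mathcal G_2$ $\tau_0$-shatters $M\ge K_1n$ points, and normalize in the same way. Proposition 8 with $\kappa_2$ applies to both $S(\mathcal G,\varepsilon)$ and $S(\mathcal G_1,1)$. By the correlation inequality their intersection has measure at least $e^{-2\kappa_2M}$. Let $a$ lie in the intersection, and put $G=G(g,g')$ and $h=g-g'$. Then $\langle a,G\rangle\le2\kappa_2\|G\|_1$ and $\langle a,h\rangle\le\kappa_2\|G\|_1$. Since $|h|\le G$, we get
$$\langle a,G+\tfrac12h\rangle\le\tfrac52\kappa_2\|G\|_1\le5\kappa_2\|G+\tfrac12h\|_1 .$$
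This again contradicts Lemma 6(ii). □

We can now prove the main result.

**Theorem 11** *There is an absolute integer $K$ such that, for every cone $\mathcal G$ on any set and every $0<\varepsilon\le1/10$,*
$$\tfrac12\,v(\mathcal G,8\varepsilon)\le N(\mathcal G,\varepsilon)\le K\,v(\mathcal G,\varepsilon/K).$$

PROOF. Let $Y$ be $8\varepsilon$-shattered with levels $t$, and let $\rho$ have mass $1/t(y)$ at $y\in Y$. After division by the levels, $\rho$ is the counting measure. Let $w$ be a solution of (1) supported in $Y$. Lemma 6(i) with $a=w-1$ and $\kappa=\varepsilon$ gives $\|w-1\|_1\le0.45\,|Y|$. So $w$ has more than $|Y|/2$ nonzero entries, which proves the lower bound.

For the upper bound take $K\ge\max\{K_1,K_0K_1\}$ and $n=v(\mathcal G,\varepsilon/K)$. We may assume $1\le n<\infty$, since $n=0$ means $\mathcal G=\{0\}$. Normalize as in Section 2. By Proposition 10 and Theorem 5 there is $w\ge0$ with at most $Kn$ nonzero entries and
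$$|\langle1-w,G\rangle|\le\tfrac1{10}\|G\|_1\le\tfrac19\langle w,G\rangle\qquad(G\in\mathcal G_2).$$
Let $(g,g')\in\mathcal P$, $h=g-g'$ and $G=G(g,g')$. The function $h$ is the difference of $G+h/2$ and $G-h/2$, which both lie in $\mathcal G_2$. Also $\langle w,g+g'\rangle\le11/10$. Therefore
$$\langle1-w,h\rangle\le\tfrac29\langle w,G\rangle\le\tfrac14\langle w,|h|\rangle+\varepsilon .$$
Thus the vector $\tilde w=w\,(1+\frac14\operatorname{sign}h)$ satisfies $\langle1-\tilde w,g-g'\rangle\le\varepsilon$.

By the minimax theorem, a single $\tilde w$ with $\frac34w\le\tilde w\le\frac54w$ satisfies this inequality on all of $\mathcal P$. The pairs $(g,0)$ and $(0,g)$ show that $\tilde w$ solves (1). □

**Corollary 12** *Let $m\ge1$ and $0<\varepsilon\le1/(80K)$. Suppose that for every measure with at most $2m$ atoms, problem (1) has a solution on at most $m$ of these atoms. Then $N(\mathcal G,20K\varepsilon)\le m$.*

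PROOF. By the first part of the preceding proof, no set of $2m$ points is $8\varepsilon$-shattered. Theorem 11 therefore gives a rule with at most $2Km$ nodes and relative error $8K\varepsilon$.

Apply the hypothesis to the part of this rule carried by $2m$ of its nodes, or by all of them if there are fewer. After at most $2K$ such steps, at most $m$ nodes remain. Each step changes the integrals by a factor in $[1-\varepsilon,1+\varepsilon]$. The total factor lies between $1-10K\varepsilon$ and $e^{10K\varepsilon}\le1+20K\varepsilon$. □

We return to the learning problem. For a class $F$ containing $0$ and a noise level $\delta>0$, let $\mathcal G(F,\delta)$ be the cone generated by the functions $h^2+\delta^2$ with $h\in F$.

**Corollary 13** *Let $F\ni0$ be a class of measurable functions that is totally bounded in the uniform norm. Let $0<\varepsilon\le1/10$, and write $v(\tau)=v(\mathcal G(F,\delta),\tau)$.*

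*(i) For every probability measure $\rho$ there are $N\le Kv(\varepsilon/K)$ nodes and weights $w_i\ge0$ such that*
$$\Big|\sum_iw_i-1\Big|\le\varepsilon,\qquad\Big|\,\|h\|^2_{L_2(\rho)}-\sum_iw_ih(x_i)^2\Big|\le\varepsilon\big(\|h\|^2_{L_2(\rho)}+4\delta^2\big)\quad(h\in F).\tag{8}$$

*(ii) Let $\varepsilon\le1/50$. If for every finitely supported probability measure (8) can be achieved on at most $N$ of its atoms, then $N\ge v(40\varepsilon)/2$.*

*(iii) For every probability measure $\rho$ there is a list $\omega$ of at most $3Kv(1/(10K))$ points, with repetitions allowed, such that*
$$\|h\|^2_{L_2(\rho)}\le4\|h\|^2_{\ell_2(\omega)}+\delta^2\qquad(h\in F).$$
*In particular, every approximation with $f-f^\delta_\omega\in F$ and $\|f-f^\delta_\omega\|^2_{\ell_2(\omega)}\le C_1\delta^2$ has squared error at most $(4C_1+1)\delta^2$.*

PROOF. Partition $\Omega$ into finitely many measurable sets on which every $h^2$ oscillates by at most $\varepsilon\delta^2$. Move the mass of each set to one of its points. This changes $\int h^2\,\mathrm d\rho$ by at most $\varepsilon\delta^2$. Apply Theorem 11 to the new measure. Inequality (1) for the functions $\delta^2$ and $h^2+\delta^2$ gives (8).

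Conversely, (8) implies (1) with error $5\varepsilon$. So (ii) follows from the lower bound in Theorem 11.

For (iii) take $\varepsilon=1/10$ in (i), and list $x_i$ exactly $\lceil Nw_i\rceil$ times. The list has at most $3N$ entries, so $\sum_iw_ih(x_i)^2\le3\|h\|^2_{\ell_2(\omega)}$. Now rearrange (8). □

**Remark 14 (Discussion)** The constants depend neither on the domain nor on the class. Smoothness and the number of variables enter only through $v$.

The lower bounds concern the worst measure, nodes among its atoms, and two-sided control of the gap. A particular measure may need fewer nodes, and so may the one-sided inequality in Corollary 13(iii).

Corollary 12 does not follow by adding the errors of successive halvings. Consider the cone generated by all functions with values in $[1,1+\tau]$, for small $\tau$. By Lemma 6(i), halving a uniform measure of any size costs an error of order $\tau$. The sum of these errors is unbounded, although one node already achieves the error $\tau$.

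## 4 Two Ways to verify Assumption 1

To apply Theorem 11 one only has to exclude a large shattered set. We give two methods for this.

**Random Representations**

A cone usually has much larger Vapnik-Chervonenkis (VC) dimension than its generators. Sometimes, however, a sum of generators has the same one-point distributions as a single random generator, up to a random factor.

**Proposition 15** *Let $\mathcal Z$ be a class of functions such that, for every $t:\Omega\to(0,\infty)$, the sets $\{Z>t\}$ with $Z\in\mathcal Z$ have VC dimension at most $D\ge1$. Let $\xi\ge0$ be a random variable, and suppose that for some $b>0$*
$$\mathbb P\big[(1+\tau)^{-1}<\xi\le1\big]\ge b\tau\qquad(0<\tau\le1).$$
*Suppose that for every $g\in\mathcal G$ there is a random $Z\in\mathcal Z$ such that $Z(x)$ has the law of $g(x)\xi$ for each $x$. Then $N(\mathcal G,\varepsilon)\le CD/(b\varepsilon)^2$ for $0<\varepsilon\le1/10$, with an absolute constant $C$.*

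PROOF. Let $M$ points be $\tau$-shattered with levels $t$. Choose independent uniform signs $s_y$. Take $g$ from (2) for $T=\{y:s_y=1\}$, and then take the random function $Z$ belonging to $g$. With $q=\mathbb P[\xi>1]$, the event $Z(y)>t(y)$ has probability at least $q+b\tau$ on $T$ and at most $q$ off $T$. Hence
$$\frac{b\tau M}2\le\mathbb E\sup_{Z\in\mathcal Z}\sum_ys_y\mathbf 1\{Z(y)>t(y)\}\le C'\sqrt{DM}.$$
The last inequality is Dudley's bound for VC classes (see [22, Section 8.3]). Thus $v(\mathcal G,\tau)=O(D/(b\tau)^2)$, and Theorem 11 applies. □

As a first example, let $V$ be an $n$-dimensional space of real functions and $0<p\le2$. Let $\mathcal G$ be generated by $\mathcal Z=\{|f|^p:f\in V\}$. For $g=\sum_k|f_k|^p$ take $Z=|\sum_k\zeta_kf_k|^p$ with independent standard symmetric $p$-stable variables $\zeta_k$. Then $\xi=|\zeta_1|^p$, whose density is bounded below on $[1/2,1]$. Each set $\{Z>t\}$ is a union of two sets from a class of VC dimension at most $n$, so $D=O(n)$.

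We obtain $N(\mathcal G,\varepsilon)\le C_pn/\varepsilon^2$. We do not claim this bound as new (see [4,8,9]). It shows that Theorem 11 contains the linear-size weighted discretization of all these norms, including the order of the bound in [4].

As a second example, fix functions $\Phi_1,\dots,\Phi_n\ge0$. Let $\mathcal G$ be generated by the class $\mathcal Z$ of networks $\max_jc_j\Phi_j$ with $c_j\ge0$. For a sum $g=\sum_kg_k$ of such networks take $Z=\max_k\zeta_kg_k\in\mathcal Z$, where the $\zeta_k$ are independent and $\mathbb P[\zeta_k\le r]=e^{-1/r}$. Then $\xi=\zeta_1$. The sets $\{Z\le t\}$ are preimages of anchored boxes in $\mathbb R^n$, so we may take $D=n$. Again $O(n/\varepsilon^2)$ nodes suffice.

**Approximation on Finite Sets**

The second method applies to the cones of Corollary 13. Put
$$d_n^*(F)=\sup_\nu\ \inf_{\dim V\le n}\ \sup_{h\in F}\ \operatorname{dist}_{L_2(\nu)}(h,V),$$
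where $\nu$ ranges over the finitely supported probability measures. The space $V$ may depend on $\nu$.

We use the following form [23] of the theorem of Marcus, Spielman and Srivastava [24]. For any vectors $e_y$ there are signs $a_y$ such that, in the operator norm,
$$\Big\|\sum_ya_ye_ye_y^T\Big\|\le4\Big\|\sum_y(e_ye_y^T)^2\Big\|^{1/2}.$$

**Theorem 16** *Let $F$ be as in Corollary 13, $n\ge1$, $\sigma>d_n^*(F)$ and $0<\varepsilon\le1/10$. For every probability measure $\rho$ there are at most $Cn/\varepsilon^2$ nodes and weights $w_i\ge0$ such that*
$$\Big|\,\|h\|^2_{L_2(\rho)}-\sum_iw_ih(x_i)^2\Big|\le\varepsilon\|h\|^2_{L_2(\rho)}+\frac{C\sigma^2}{\varepsilon}\qquad(h\in F),$$
*where $C$ is an absolute constant.*

PROOF. Put $\tau=\varepsilon/K$ and $\delta=32\sigma/\tau$. By Corollary 13(i) it suffices to show that $v(\mathcal G(F,\delta),\tau)\le2^{14}n/\tau^2$.

Let $M$ points be $\tau$-shattered. Scale the levels so that $\nu_y=1/t(y)$ defines a probability measure, and let $\|\cdot\|$ denote the norm of $L_2(\nu)$. Choose a space $V\subset L_2(\nu)$ of dimension at most $2n$ that contains the constants and approximates $F$ within $\sigma$.

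For an orthonormal basis $(\phi_k)$ of $V$ put $e_y=\sqrt{\nu_y}\,(\phi_k(y))_k$. Then $\sum_ye_ye_y^T$ is the identity, so at least $M/2$ of these vectors have squared length at most $4n/M$. Choose signs $a_y$ as above for these vectors, and put $a_y=0$ for the others. This gives
$$\Big|\int a\phi^2\,\mathrm d\nu\Big|\le8\sqrt{n/M}\,\|\phi\|^2\qquad(\phi\in V).$$
Splitting $h\in F$ into its orthogonal projection onto $V$ and a remainder, we get
$$\begin{aligned}\Big|\int a\,(h^2+\delta^2)\,\mathrm d\nu\Big|&\le8\sqrt{n/M}\,\big(\|h\|^2+\delta^2\big)+2\sigma\|h\|+\sigma^2\\&\le\big(8\sqrt{n/M}+\tau/16\big)\big(\|h\|^2+\delta^2\big).\end{aligned}$$
Lemma 6(i) now yields $\tau/2\le32\sqrt{n/M}+\tau/4$, that is, $M\le2^{14}n/\tau^2$. □

Only one width enters, and neither a Hilbert space structure on $F$ nor any decay of the widths is required. Moreover, $d_n^*$ does not change when a class is replaced by its absolutely convex hull. For the networks $\sum_ic_i\Phi(\cdot,t_i)$ with bounded $\sum_i|c_i|$ studied in [1], it is therefore enough to approximate the single functions $\Phi(\cdot,t)$.

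## 5 Outlook

The nodes in Theorem 11 come from minimax arguments, and the constant $K$ is very large. It would be useful to know for which cones they can be computed efficiently, as they can for the cones in [4,5].

Unequal weights cannot be avoided in the two-sided problem, even for the squares of a two-dimensional space [5, Example 9]. One may ask which additional condition permits equal weights for a general cone. A characterization for one given measure, in place of the worst one, is not addressed here either.

Finally, Theorem 11 turns every question about logarithmic factors in worst-case weighted discretization into a question about shattered sets. Natural cones for further study are those generated by $p$-th powers with $p>2$ and by general families of norms.
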